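\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}

\title{A short proof of the error bound for\\
piecewise constant controls in quantile hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a complete linear diffusion market, the quantile hedging price is the value
$v$ of a control problem for a martingale confined to $[0,1]$. B\'en\'ezet,
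Nefzaoui-Blanchard and Pulido \cite{BNP} approximate it by the value $v^{M,h}$
over controls that are bounded by $M$, constant on time steps of length $h$, and
switched off at the latest when the martingale reaches the boundary. Their main
theorem yields every convergence order below $1/8$.

We give a short proof of a stronger estimate under the same assumptions: the
payoff is nonnegative and Lipschitz, the coefficients are Lipschitz in space,
$1/2$-H\"older in time and of linear growth, and those of the pricing kernel are
bounded. For every $\kappa\in(0,1)$, at the initial state $x$,
\[
 0\le v^{M,h}-v\le C_\kappa(1+|x|)^2\big(M^{-1}+h^{1/4}\big)^{1-\kappa},
\]
uniformly in the initial time and in the success probability, and with no
relation imposed between $M$ and $h$. Taking $M\ge h^{-1/4}$ yields every order
below $1/4$. The proof constructs a single control: we hedge a Lipschitz
Neyman--Pearson test on the time grid, and stop the hedge when it reaches $0$ or
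$1$.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantile hedging price of a claim is the least capital from which it can be
covered with probability at least $p$. F\"ollmer and Leukert \cite{FL} solved
this problem in complete markets by means of the Neyman--Pearson lemma. Bouchard,
Elie and Touzi \cite{BET} made it dynamic, by taking the conditional probability
of success as a new controlled state. For a payoff $g(X_T)\ge0$ in a complete
linear market with pricing kernel $Z$, the price becomes
\begin{equation}\label{eq:intro}
 \inf_\alpha\ \bE\big[Z_Tg(X_T)P^{p,\alpha}_T\big],
 \qquad P^{p,\alpha}_s:=p+\int_0^s\alpha_u^\top dW_u,
\end{equation}
where $\alpha$ ranges over the controls that keep $P^{p,\alpha}$ in $[0,1]$.

Piecewise constant policy timestepping (PCPT) freezes the control between the
dates of a grid of mesh $h$. For compact control sets and unconstrained states,
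Krylov \cite{Krylov} bounded the resulting error by $Ch^{1/6}$, and Jakobsen,
Picarelli and Reisinger \cite{JPR} by $Ch^{1/4}$. Problem \eqref{eq:intro} has
unbounded controls and a constrained state. A PCPT scheme for quantile hedging was
shown to converge in \cite{BCR}, without a rate. A rate was obtained by
B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite[Theorem~3.14 and
Corollary~3.15]{BNP}, for controls bounded by $M$ and stopped at or before the
boundary. Under the Lipschitz, H\"older and growth conditions recalled in
Assumptions~\ref{h:coeffs} and~\ref{h:g} below, they bound the error, up to a
factor polynomial in the initial state, by
\begin{equation}\label{eq:BNP}
 \mathcal R_\kappa(M,h,\varepsilon):=M^{-1+\kappa}+\varepsilon^{1-\kappa}
 +(1+M^4)\varepsilon^{-3-\kappa}h
 +\varepsilon^{-1-\kappa}\exp\Big(-\frac{\varepsilon^2}{4M^2h}\Big),
\end{equation}
for $\kappa\in(0,\frac12)$, $\varepsilon\in(0,\frac14)$, $M\ge1$ and
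$h\le\varepsilon^2/(2M^2)$. Optimising the parameters gives $h^{(1-\kappa)/8}$.
Their proof, the only one we know of, first builds smooth feedback controls from a
regularised dual problem and truncates them. It then extends the method of
\cite{Krylov,JPR} to the constrained state. This requires a value function with
shaken coefficients, its regularity, a dynamic programming inequality, derivative
bounds up to order four for its mollification, and exit-time estimates.

\medskip\noindent
We prove, under the same assumptions, that \eqref{eq:BNP} can be replaced by
$(M^{-1}+h^{1/4})^{1-\kappa}$ for all $M,h>0$ (Theorem~\ref{thm:main}). The
estimate of \cite{BNP} is an immediate consequence (Corollary~\ref{cor:BNP}). The
control in \eqref{eq:intro} does not act on $H=Z_Tg(X_T)$, and this allows us to
work with terminal random variables instead of value functions. After a
localisation that makes $H$ and the coefficients bounded, there are three steps.
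\begin{enumerate}
\item Replace the Neyman--Pearson test $\ind_{\{H<c\}}$ by a ramp $\xi$ of width
$\delta$ and mean $p$. This costs at most $\delta$ (Lemma~\ref{lem:ramp}).
\item Hedge $\xi$ on the grid, ignoring the state constraint. As $\xi$ is a
Lipschitz payoff, a control of size $O(1/\delta)$ does so with error
$O(\sqrt h/\delta)$ (Proposition~\ref{prop:hedge}).
\item Stop the hedge when it reaches $0$ or $1$. This cannot increase its $L^1$
distance to $\xi$ (Lemma~\ref{lem:stop}).
\end{enumerate}
One concludes by taking $\delta$ of order $M^{-1}+h^{1/4}$. The control is bounded
by construction, so it need not be truncated, and the third step replaces all
analysis near the boundary.

Several of the ingredients are known. The first step is the Neyman--Pearson
argument used in \cite{FL}, and the nearly optimal martingales of
\cite[Theorem~2.10]{BNP} also end at a smoothed test. Enforcing the constraint by
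stopping is the idea of \cite{BNP}; our point is that it is free of cost in $L^1$.
The order $\sqrt h$ for the discrete hedging of Lipschitz payoffs is classical:
see \cite{GT}, and the survey \cite{GG}, which credits it to R.~Zhang's 1999
thesis. For Lipschitz coefficients it is a case of J.~Zhang's $L^2$-regularity
theorem \cite{Zhang}. We do not invoke these results, but prove the second step
from one inequality for the Euler scheme. That inequality is a discrete form of
the usual energy estimate for the backward SDE solved by the gradient of a price,
and our hedge is the first-order term of the discrete Clark--Ocone formula of
\cite{AAO}. Beyond basic It\^o calculus, the proof of Theorem~\ref{thm:main} uses
only the Gaussian Poincar\'e inequality.

\medskip\noindent
We do not claim that the exponent $1/4$ is optimal, and we do not study the
neural-network implementation of \cite[Section~4]{BNP}. As in \cite{BNP}, the
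argument depends on linear pricing.

Section~\ref{sec:problem} states the problem, localises it and constructs the
test. Section~\ref{sec:approx} constructs the control and proves the error
bounds; it ends with a remark on the case of a fixed control bound. Two standard
estimates are proved in Appendix~\ref{app}.

\section{The problem}\label{sec:problem}

The setting is that of \cite{BNP}. Let $T>0$, and let $W$ be a $q$-dimensional
Brownian motion with augmented natural filtration $(\cF_s)_{s\ge0}$. We write
$|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|_m$ for
the norm of $L^m(\bP)$.

\begin{hyp}\label{h:coeffs}
The coefficients
$(\mu,\sigma,b,\lambda):\bR\times\bR^d\to\bR^d\times\bR^{d\times q}\times\bR\times\bR^q$
satisfy, for some constants $L,\bar b,\bar\lambda$ and all $t,t',x,x'$,
\begin{gather*}
 |\psi(t,x)-\psi(t',x')|\le L\big(|t-t'|^{1/2}+|x-x'|\big),
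 \qquad\psi\in\{\mu,\sigma,b,\lambda\},\\
 |\mu(t,x)|+|\sigma(t,x)|\le L(1+|x|),\qquad |b(t,x)|\le\bar b,
 \qquad|\lambda(t,x)|\le\bar\lambda.
\end{gather*}
\end{hyp}

\begin{hyp}\label{h:g}
The payoff $g:\bR^d\to[0,\infty)$ is $L$-Lipschitz.
\end{hyp}

Both assumptions are in force throughout. Constants denoted by $C$ may change from
line to line. They depend only on $T,d,q,L,\bar b,\bar\lambda,g(0)$ and on their
subscripts.

Fix $(t,x,p)\in[0,T]\times\bR^d\times[0,1]$ and put $S:=T-t$. Define $X$ and $Z$
by $X_0=x$, $Z_0=1$ and
\begin{equation}\label{eq:XZ}
\begin{aligned}
 dX_s&=\mu(t+s,X_s)\,ds+\sigma(t+s,X_s)\,dW_s,\\
 d\log Z_s&=\big(b-\tfrac12|\lambda|^2\big)(t+s,X_s)\,ds
 +\lambda(t+s,X_s)^\top dW_s,
\end{aligned}
\end{equation}
and set $H:=Z_Sg(X_S)$. A \emph{control} is a progressively measurable,
square-integrable, $\bR^q$-valued process, defined up to $ds\otimes d\bP$-null
sets. With $P^{p,\alpha}$ as in \eqref{eq:intro}, let $\cA_{t,p}$ be the set of
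controls such that $P^{p,\alpha}_S\in[0,1]$ a.s. As $P^{p,\alpha}$ is a
martingale, it then stays in $[0,1]$ on $[0,S]$. The quantile hedging value is
\[
 v(t,x,p):=\inf_{\alpha\in\cA_{t,p}}\bE\big[HP^{p,\alpha}_S\big].
\]

\subsection{Elementary properties}

\begin{lem}\label{lem:moments}
Let $U:=\sup_{s\le S}|X_s|+Z_S+H$. Then $\|U\|_m\le C_m(1+|x|)$ for every
$m\ge2$.
\end{lem}

The standard proof is in Appendix~\ref{app:moments}. We use this bound to reduce
to bounded data. Given $K\ge1$, we call $Y$ a \emph{$K$-diffusion} if it is
$\bR^{d+1}$-valued, $Y_0$ is deterministic, and
$dY_s=B(s,Y_s)\,ds+\Sigma(s,Y_s)\,dW_s$ on $[0,S]$, where $\Theta=(B,\Sigma)$
satisfies
\begin{equation}\label{eq:K}
 |\Theta(s,y)|\le K,\qquad
 |\Theta(s,y)-\Theta(s',y')|\le K\big(|s-s'|^{1/2}+|y-y'|\big).
\end{equation}

\begin{lem}[Localisation]\label{lem:loc}
There is $K\ge1$, depending only on $L,\bar b,\bar\lambda$, with the following
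property. For every $R\ge1$ there are a $K$-diffusion $Y$ and an
$(L+1)R^2$-Lipschitz function $F:\bR^{d+1}\to[0,R]$ such that
\[
 \bE|H-F(Y_S)|\le C_m(1+|x|)^{m+1}R^{-m}\qquad\text{for all }m\ge1.
\]
\end{lem}

\begin{proof}
Write $\Theta^0(s,X_s)$ for the pair of drift and diffusion coefficients of
$(X,\log Z)$ in \eqref{eq:XZ}. Since $\lambda$ is bounded, $\Theta^0$ is Lipschitz
in space, $1/2$-H\"older in time and of linear growth. Let $\pi$ be the projection
onto the closed unit ball of $\bR^d$. For $y=(y_1,y_2)\in\bR^d\times\bR$, set
\[
 \Theta(s,y):=R^{-1}\Theta^0\big(s,R\pi(y_1)\big),\qquad
 F(y):=\min\big\{R,\ (e^{Ry_2}\wedge R)\,g(Ry_1)\big\}.
\]
Then \eqref{eq:K} holds with $K$ independent of $R$. The function $F$ is
$LR^2$-Lipschitz in $y_1$. It is $R^2$-Lipschitz in $y_2$, because its derivative
in that variable is piecewise equal to $0$ or to $RF\le R^2$.

Let $Y$ have coefficients $\Theta$ and start from $(x/R,0)$. The process
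$R^{-1}(X,\log Z)$ solves the same equation as long as $|X|<R$, so by pathwise
uniqueness it coincides with $Y$ during that time. Hence $F(Y_S)=H$ on $\{U<R\}$.
On $\{U\ge R\}$, both $H$ and $F(Y_S)$ belong to $[0,U]$. Therefore
$|H-F(Y_S)|\le U\ind_{\{U\ge R\}}\le U^{m+1}R^{-m}$, and
Lemma~\ref{lem:moments} applies.
\end{proof}

\subsection{Nearly optimal Lipschitz tests}

Let $\phi(z):=(z\vee0)\wedge1$ be the projection of $\bR$ onto $[0,1]$.

\begin{lem}\label{lem:ramp}
Let $\hat H$ be a random variable with values in $[0,R]$, and let $\delta>0$.
There is $c\in\bR$ such that $\xi:=\phi\big((c-\hat H)/\delta\big)$ has mean $p$.
For every $[0,1]$-valued random variable $\zeta$ with mean $p$,
\[
 \bE[\hat H\xi]\le\bE[\hat H\zeta]+\delta.
\]
\end{lem}

\begin{proof}
The mean of $\xi$ is continuous in $c$, and equals $0$ for $c=0$ and $1$ for
$c=R+\delta$. It thus takes the value $p$. We have
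$(\hat H-c)(\xi-\zeta)\le\delta$ pointwise: indeed $\xi=0$ if $\hat H\ge c$,
$\xi=1$ if $\hat H\le c-\delta$, and $|\hat H-c|\le\delta$ otherwise. Take
expectations and use $\bE[\xi-\zeta]=0$.
\end{proof}

\section{Approximations of the control problem}\label{sec:approx}

Fix $h>0$. A \emph{step control} is a bounded control of the form
$a=\sum_{k\ge0}a_k\ind_{[kh,(k+1)h)}$, where $a_k$ is $\cF_{kh}$-measurable. No
state constraint is imposed on it. We set $n:=\lceil S/h\rceil$ and
\[
 s_k:=kh\wedge S,\qquad h_k:=s_{k+1}-s_k\le h,\qquad
 \Delta_k:=W_{s_{k+1}}-W_{s_k}.
\]

\subsection{Bounded step controls}

We need the strong error of the Euler scheme, with slightly perturbed
coefficients. The usual proof applies and is given in Appendix~\ref{app:euler}.

\begin{lem}\label{lem:euler}
Let $h\le1$, and let $Y$ be a $K$-diffusion with coefficients $\Theta$. For
$0\le k<n$, let $\Theta_k=(B_k,\Sigma_k)$ be continuous, with
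$\sup_y|\Theta_k(y)-\Theta(s_k,y)|\le\sqrt h$. Define
\[
 \Phi_k(y,w):=y+B_k(y)h_k+\Sigma_k(y)w,\qquad
 \bar Y_0:=Y_0,\qquad\bar Y_{k+1}:=\Phi_k(\bar Y_k,\Delta_k).
\]
Then $\|Y_S-\bar Y_n\|_2\le C_K\sqrt h$.
\end{lem}

We also use the Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM}: if
$\psi\in\mathcal C^1(\bR^q)$ has a bounded gradient, then
\begin{equation}\label{eq:poincare}
 \operatorname{Var}\psi(\Delta_k)\le h_k\,\bE|\nabla\psi(\Delta_k)|^2.
\end{equation}

\begin{proposition}[Hedging on the grid]\label{prop:hedge}
There is $\Lambda>0$, depending only on $K$ and $T$, with the following property.
If $h\le1$, $Y$ is a $K$-diffusion and $f:\bR^{d+1}\to\bR$ is $\ell$-Lipschitz,
then some step control $a$ satisfies
\[
 |a|\le\Lambda\ell,\qquad
 \Big\|f(Y_S)-\bE f(Y_S)-\int_0^Sa_s^\top dW_s\Big\|_2\le\Lambda\ell\sqrt h.
\]
\end{proposition}

\begin{proof}
By homogeneity we may take $\ell=1$.

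\smallskip\noindent\emph{Step 1: the Euler scheme.}
In order to use the chain rule, choose $\mathcal C^1$ maps $\tilde f$ and
$\Theta_k$ within uniform distance $\sqrt h$ of $f$ and $\Theta(s_k,\cdot)$, such
that $\tilde f$ is $1$-Lipschitz and $\Theta_k$ is $K$-Lipschitz and bounded by
$K$. Convolution with any sufficiently narrow smooth probability density provides
them. By Lemma~\ref{lem:euler}, whose constant depends only on $K$ and $T$,
\begin{equation}\label{eq:Gamma}
 \Gamma:=f(Y_S)-\tilde f(\bar Y_n)\quad\text{satisfies}\quad
 \|\Gamma-\bE\Gamma\|_2\le\|\Gamma\|_2\le(C_K+1)\sqrt h.
\end{equation}
Define $u_n:=\tilde f$ and $u_k(y):=\bE\,u_{k+1}(\Phi_k(y,\Delta_k))$, so that
$u_k(\bar Y_k)=\bE[\tilde f(\bar Y_n)\,|\,\cF_{s_k}]$. By backward induction and
dominated convergence, each $u_k$ is $\mathcal C^1$ with a bounded gradient. Set
\[
 D_k(y):=(\nabla u_{k+1})(\Phi_k(y,\Delta_k)),\qquad
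 \bar D_k(y):=\bE D_k(y),\qquad V_k(y):=\bE|D_k(y)-\bar D_k(y)|^2.
\]

\smallskip\noindent\emph{Step 2: a gradient inequality.}
Fix $y$ and omit it from the notation. For a unit vector $\nu$, since $\Delta_k$
is centred,
\begin{align*}
 \partial_\nu u_k
 &=\bE\big[D_k\cdot\big(\nu+h_k\partial_\nu B_k
   +(\partial_\nu\Sigma_k)\Delta_k\big)\big]\\
 &=\bar D_k\cdot(\nu+h_k\partial_\nu B_k)
   +\bE\big[(D_k-\bar D_k)\cdot(\partial_\nu\Sigma_k)\Delta_k\big].
\end{align*}
Hence $|\nabla u_k|\le(1+Kh_k)|\bar D_k|+K\sqrt{h_kV_k}$. Put $\gamma:=2K+2K^2$.
The Cauchy--Schwarz inequality in $\bR^2$ and the identity
$\bE|D_k|^2=|\bar D_k|^2+V_k$ give
\begin{equation}\label{eq:key}
 |\nabla u_k|^2
 \le\big((1+Kh_k)^2+2K^2h_k\big)\big(|\bar D_k|^2+\tfrac12V_k\big)
 \le e^{\gamma h_k}\big(\bE|D_k|^2-\tfrac12V_k\big).
\end{equation}
We use \eqref{eq:key} twice. Dropping $V_k$ and iterating from
$|\nabla u_n|\le1$, we find
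\begin{equation}\label{eq:grad}
 \sup_y|\nabla u_k(y)|^2\le e^{\gamma T},\qquad0\le k\le n.
\end{equation}
Next, let $A_k:=e^{\gamma s_k}\,\bE|\nabla u_k(\bar Y_k)|^2$. Evaluate
\eqref{eq:key} at $y=\bar Y_k$, which is independent of $\Delta_k$, and take
expectations. This gives $A_k\le A_{k+1}-\frac12\bE V_k(\bar Y_k)$, and therefore
\begin{equation}\label{eq:var}
 \sum_{k<n}\bE V_k(\bar Y_k)\le2A_n\le2e^{\gamma T}.
\end{equation}

\smallskip\noindent\emph{Step 3: the control.}
Let $a_k:=\Sigma_k(\bar Y_k)^\top\bar D_k(\bar Y_k)$ for $k<n$, and $a_k:=0$ for
$k\ge n$. By \eqref{eq:grad}, $|a_k|\le Ke^{\gamma T/2}$. The hedging errors
\[
 r_k:=u_{k+1}(\bar Y_{k+1})-u_k(\bar Y_k)-a_k^\top\Delta_k,\qquad k<n,
\]
are martingale differences. Conditionally on $\cF_{s_k}$, with $y=\bar Y_k$, we
have $r_k=\psi(\Delta_k)-\bE\psi(\Delta_k)$, where
\[
 \psi(w):=u_{k+1}(\Phi_k(y,w))-\bar D_k(y)^\top\Sigma_k(y)w,\qquad
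 \nabla\psi(\Delta_k)=\Sigma_k(y)^\top\big(D_k(y)-\bar D_k(y)\big).
\]
By orthogonality, \eqref{eq:poincare} and \eqref{eq:var},
\[
 \Big\|\sum_{k<n}r_k\Big\|_2^2=\sum_{k<n}\bE r_k^2
 \le K^2h\sum_{k<n}\bE V_k(\bar Y_k)\le2K^2e^{\gamma T}h.
\]
Finally,
$f(Y_S)-\bE f(Y_S)-\int_0^Sa_s^\top dW_s=\sum_{k<n}r_k+\Gamma-\bE\Gamma$, and
\eqref{eq:Gamma} completes the proof.
\end{proof}

\subsection{PCPT controls}

We recall the class $\cA^{M,h}_p$ of \cite[Section~3.2]{BNP}. For $M>0$, it
consists of the controls $\alpha=\sum_{k\ge0}\alpha^k\ind_{[kh,\tau^k]}$, where
$\alpha^k$ is $\cF_{kh}$-measurable, $|\alpha^k|\le M$, and $\tau^k$ is a stopping
time such that
\begin{equation}\label{eq:tauk}
 \tau^k\le\inf\big\{s\ge kh:\ P^{p,\alpha}_{kh}
 +(\alpha^k)^\top(W_s-W_{kh})\notin(0,1)\big\}\wedge(k+1)h.
\end{equation}
These controls keep $P^{p,\alpha}$ in $[0,1]$. Hence
\[
 v^{M,h}(t,x,p):=\inf_{\alpha\in\cA^{M,h}_p}\bE\big[HP^{p,\alpha}_S\big]
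 \ \ge\ v(t,x,p).
\]
The next lemma is our whole treatment of the state constraint.

\begin{lem}[Stopping at the boundary]\label{lem:stop}
Let $a$ be a step control with $|a|\le M$, and let
$\tau:=\inf\{s\ge0:P^{p,a}_s\notin(0,1)\}$. Then $\alpha:=a\ind_{[0,\tau]}$
belongs to $\cA^{M,h}_p$, and every $[0,1]$-valued random variable $\xi$ satisfies
\[
 \bE\big|P^{p,\alpha}_S-\xi\big|\le\bE\big|P^{p,a}_S-\xi\big|.
\]
\end{lem}

\begin{proof}
Write $N:=P^{p,a}$, so that $P^{p,\alpha}_s=N_{s\wedge\tau}$. Take
$\alpha^k:=a_k$ and $\tau^k:=(\tau\vee kh)\wedge(k+1)h$. Both sides of
\eqref{eq:tauk} equal $kh$ on $\{\tau\le kh\}$, and $\tau\wedge(k+1)h$ on
$\{\tau>kh\}$. Thus $\alpha\in\cA^{M,h}_p$.

On $\{\tau\ge S\}$, the two terminal values coincide. On $\{\tau<S\}$, we have
$N_\tau\in\{0,1\}$, so the sign of $N_\tau-\xi$ is already known at time $\tau$.
Precisely, $\chi:=(2N_{\tau\wedge S}-1)\ind_{\{\tau<S\}}$ is
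$\cF_{\tau\wedge S}$-measurable, and optional stopping gives
\[
 \bE\big[\ind_{\{\tau<S\}}|N_{\tau\wedge S}-\xi|\big]
 =\bE\big[\chi(N_{\tau\wedge S}-\xi)\big]
 =\bE\big[\chi(N_S-\xi)\big]
 \le\bE\big[\ind_{\{\tau<S\}}|N_S-\xi|\big].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{h:coeffs} and~\ref{h:g} hold, and let $\kappa\in(0,1)$. There
is a constant $C_\kappa$ such that, for all $M,h>0$ and all
$(t,x,p)\in[0,T]\times\bR^d\times[0,1]$,
\[
 0\le v^{M,h}(t,x,p)-v(t,x,p)
 \le C_\kappa(1+|x|)^2\big(M^{-1}+h^{1/4}\big)^{1-\kappa}.
\]
\end{theorem}

\begin{proof}
Put $\theta:=M^{-1}+h^{1/4}$. The null control gives
$0\le v\le v^{M,h}\le\bE H\le C(1+|x|)$, which settles the case $\theta\ge1$.
Assume now $\theta<1$, so that $h<1$.

Apply Lemma~\ref{lem:loc} with $R:=(1+|x|)\theta^{-\kappa/2}$ and $m:=2/\kappa$.
Then $\hat H:=F(Y_S)$ takes values in $[0,R]$, and
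\[
 \eta:=\bE|H-\hat H|\le C_\kappa(1+|x|)\theta.
\]
Let $\xi$ be given by Lemma~\ref{lem:ramp} with $\delta:=\Lambda(L+1)R^2\theta$.
It has mean $p$, and $\xi=f(Y_S)$, where $f=\phi((c-F)/\delta)$ is
$(\Lambda\theta)^{-1}$-Lipschitz. Proposition~\ref{prop:hedge} provides a step
control $a$ with
\[
 |a|\le\theta^{-1}\le M,\qquad
 \bE\big|P^{p,a}_S-\xi\big|\le\theta^{-1}\sqrt h\le\theta.
\]
Lemma~\ref{lem:stop} turns it into $\alpha\in\cA^{M,h}_p$ with
$\bE|P^{p,\alpha}_S-\xi|\le\theta$. For any $\beta\in\cA_{t,p}$,
Lemma~\ref{lem:ramp} applies to $\zeta=P^{p,\beta}_S$, and so
\begin{align*}
 v^{M,h}(t,x,p)
 &\le\bE\big[\hat HP^{p,\alpha}_S\big]+\eta
 \le\bE[\hat H\xi]+R\theta+\eta\\
 &\le\bE\big[\hat HP^{p,\beta}_S\big]+\delta+R\theta+\eta
 \le\bE\big[HP^{p,\beta}_S\big]+\delta+R\theta+2\eta.
\end{align*}
Each of $\delta$, $R\theta$ and $\eta$ is at most
$C_\kappa R^2\theta=C_\kappa(1+|x|)^2\theta^{1-\kappa}$. It remains to take the
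infimum over $\beta$.
\end{proof}

We now recover \cite[Theorem~3.14 and Corollary~3.15]{BNP}. The growth exponent
called $k_\kappa$ there can be taken equal to $2$, and the condition
$h\le\varepsilon^2/(2M^2)$ is not needed.

\begin{cor}\label{cor:BNP}
Let Assumptions~\ref{h:coeffs} and~\ref{h:g} hold, let $\kappa\in(0,1)$, and let
$\mathcal R_\kappa$ be defined by \eqref{eq:BNP}. For all $M,h,\varepsilon>0$ and
all $(t,x,p)\in[0,T]\times\bR^d\times[0,1]$,
\[
 0\le v^{M,h}(t,x,p)-v(t,x,p)
 \le C_\kappa(1+|x|)^2\,\mathcal R_\kappa(M,h,\varepsilon).
\]
\end{cor}

\begin{proof}
We have $(M^{-1}+h^{1/4})^{1-\kappa}\le M^{-1+\kappa}+h^{(1-\kappa)/4}$. The last
term is at most $\varepsilon^{1-\kappa}$ if $\varepsilon\ge h^{1/4}$, and at most
$\varepsilon^{-3-\kappa}h$ otherwise.
\end{proof}

\begin{cor}[Rates]\label{cor:rates}
Let Assumptions~\ref{h:coeffs} and~\ref{h:g} hold, and let $\kappa\in(0,1)$. For
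all $M,h>0$ and all $(t,x,p)\in[0,T]\times\bR^d\times[0,1]$,
\[
 0\le v^{M,h}(t,x,p)-v(t,x,p)\le C_\kappa(1+|x|)^2\times
 \begin{cases}
  h^{(1-\kappa)/4}&\text{if }M\ge h^{-1/4},\\
  M^{-1+\kappa}&\text{if }h\le M^{-4}.
 \end{cases}
\]
\end{cor}

\begin{proof}
The sum $M^{-1}+h^{1/4}$ is at most $2h^{1/4}$ in the first case, and at most
$2M^{-1}$ in the second.
\end{proof}

The choice $h=M^{-8}$ with $M\ge1$ falls under the second case, and gives the
rates of \cite[Corollary~3.16]{BNP}.

\begin{remark}[Fixed control bound]
A remark at the end of \cite[Section~3]{BNP} compares $v^{M,h}$ with a different
target, the infimum $v^{M,0}$ of $\bE[HP^{p,\beta}_S]$ over the controls
$\beta\in\cA_{t,p}$ with $|\beta|\le M$. Lemma~\ref{lem:stop} reduces this variant
to the following theorem for unconstrained states, which was not used above
\cite[Theorem~2.1]{JPR}. Consider a diffusion controlled in a compact set, whose
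coefficients are continuous and satisfy \eqref{eq:K} uniformly in the control,
with an $\ell$-Lipschitz terminal cost. Restricting to step controls changes the
value by at most $C\ell h^{1/4}$, where $C$ depends only on the constant in
\eqref{eq:K}, on $T$ and on the dimensions. (The factor $\ell$ comes from
homogeneity.)

Let $h\le1$, and define $R,Y,F,\hat H,\eta$ as in the proof of
Theorem~\ref{thm:main}, now with $\theta:=h^{1/4}$. We apply the quoted theorem to
the state $(Y,P)$, the control set $\{|a|\le M\}$ and the $(L+2)R^2$-Lipschitz
cost
\[
 G(y,z):=F(y)\phi(z)+R|z-\phi(z)|.
\]
For a step control $a$ with $|a|\le M$ and its stopped version $\alpha$,
Lemma~\ref{lem:stop} with $\xi=\phi(P^{p,a}_S)$ gives
$\bE[\hat HP^{p,\alpha}_S]\le\bE\,G(Y_S,P^{p,a}_S)$. For $\beta\in\cA_{t,p}$ we
have $G(Y_S,P^{p,\beta}_S)=\hat HP^{p,\beta}_S$. Hence
\[
 0\le v^{M,h}(t,x,p)-v^{M,0}(t,x,p)\le C_MR^2h^{1/4}+2\eta
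 \le C_{\kappa,M}(1+|x|)^2h^{(1-\kappa)/4},
\]
which is the rate stated in that remark.
\end{remark}

\appendix
\section{Proofs of technical lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

For $j>|x|$, let $\rho_j$ be the first time at which $|X|\ge j$, and put
$\varphi_j(s):=\bE\sup_{u\le s\wedge\rho_j}|X_u|^m<\infty$. The
Burkholder--Davis--Gundy and Jensen inequalities and the linear growth of $\mu$
and $\sigma$ give
\[
 \varphi_j(s)\le C_m\Big(1+|x|^m+\int_0^s\varphi_j(u)\,du\Big),\qquad s\le S.
\]
Gronwall's lemma and the limit $j\to\infty$ yield
$\|\sup_{s\le S}|X_s|\|_m\le C_m(1+|x|)$. Next, $Z_S^m$ is the product of the
stochastic exponential of $m\int\lambda^\top dW$, whose mean is at most $1$, and
of a factor bounded by $\exp\big(T(m\bar b+m^2\bar\lambda^2/2)\big)$. Thus
$\|Z_S\|_m\le C_m$. Finally,
$\|H\|_m\le\|Z_S\|_{2m}\big(g(0)+L\|X_S\|_{2m}\big)\le C_m(1+|x|)$. \qed

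\subsection{Proof of Lemma~\ref{lem:euler}}\label{app:euler}

In this proof, $C_K$ depends only on $K$ and $T$. Let
$E_k:=\bE|Y_{s_k}-\bar Y_k|^2$. For $s\in[s_j,s_{j+1}]$, the bound $|\Theta|\le K$
gives $\bE|Y_s-Y_{s_j}|^2\le C_Kh$, and \eqref{eq:K} gives
\[
 |\Theta(s,Y_s)-\Theta_j(\bar Y_j)|
 \le(K+1)\sqrt h+K|Y_s-Y_{s_j}|+K|Y_{s_j}-\bar Y_j|.
\]
Subtract the equations for $Y$ and $\bar Y$. By the Cauchy--Schwarz inequality for
the drift and It\^o's isometry for the stochastic integral,
\[
 E_k\le2(T+1)\sum_{j<k}\int_{s_j}^{s_{j+1}}
 \bE|\Theta(s,Y_s)-\Theta_j(\bar Y_j)|^2\,ds
 \le C_K\sum_{j<k}h_j(h+E_j).
\]
Since $\sum_jh_j\le T$, the discrete Gronwall lemma gives $E_n\le C_Kh$. \qed

\end{document}
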